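# Random polynomial conic inequalities: A square-root law for feasibility and a sharp threshold for approximate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^{n+1}\to\mathbb R^m$ be a Kostlan random polynomial map of degree $d$, let $C$ be a closed convex cone, and let $P_d$ be the probability that $F(x)\ge_C0$ has a nonzero solution. We show that $P_d\le 2e^{\sqrt n}\min\{1,d^{n/2}P_1\}$. For $d\ge d_0(\varepsilon)$ the same minimum is a lower bound up to a factor $9(n+1)e^{\varepsilon n}$, uniformly in the cone and the dimensions. For every fixed $d\ge2$ and $m=O(n)$, we use the extended Smale α-theory to prove that the transition to feasibility is sharp, and that beyond it approximate solutions fill a ball of dimension-free radius with high probability.

*Keywords:* Conic inequality; The extended Newton method; Approximate solution; Random polynomial system; Phase transition

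## 1. Introduction

We consider the solvability of the conic inequality

$$F(x)\ge_C0,\qquad x\ne0, \tag{1.1}$$

where $F:\mathbb R^{n+1}\to\mathbb R^m$ is a homogeneous polynomial map of degree $d$, $n\ge1$, $C\subseteq\mathbb R^m$ is a closed convex cone, and $z\ge_C0$ means $z\in C$.

Robinson's extended Newton method [18] replaces a point $x$ by $x+h$, where $h$ is the shortest vector with $F(x)+F'(x)h\in C$. Following Smale [20] for equations and Dedieu [10] for finite inequality systems, Li and Ng [13] gave a convergence test that uses only data at the starting point $x_0$. Put $T_{x_0}h:=F'(x_0)h-C$, write $\|T_{x_0}^{-1}v\|:=\inf\{\|h\|:v\in T_{x_0}h\}$, and let

$$\xi:=\|T_{x_0}^{-1}(-F(x_0))\|,\qquad \gamma:=\sup_{k\ge2}\ \sup_{\|h_i\|\le1}\Big\|T_{x_0}^{-1}\frac{F^{(k)}(x_0)(h_1,\dots,h_k)}{k!}\Big\|^{\frac1{k-1}}.$$

We say that $x_0$ *passes the α-test* if

$$T_{x_0}\text{ is surjective},\qquad \xi\gamma\le\frac{13-3\sqrt{17}}4,\qquad 2\xi<\|x_0\|. \tag{1.2}$$

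By [13, Theorems 1.1 and 1.2], such a point is an approximate solution: the Newton sequence is well defined and converges quadratically to a point $x^*$ with $F(x^*)\in C$ and $\|x^*-x_0\|\le2\xi$. In particular, $x^*$ solves (1.1).

This leaves open when a typical system has solutions, or approximate solutions, at all. We study the question in the model used by Shub and Smale for equations. The map $F$ is a *Kostlan map* if its components are independent centered Gaussian polynomials with covariance $\langle x,x'\rangle^d$. Let

$$P_d=P_d(C,n):=\mathbb P\{(1.1)\text{ has a solution}\}.$$

The linear case is well understood. Wendel [24] computed $P_1$ for the orthant. For general cones it is given by the conic Crofton formula, and Amelunxen, Lotz, McCoy and Tropp [2] located its phase transition. By Euler's identity, $P_1$ is also the probability that, in any degree $d$, the Newton subproblem at a prescribed $x_0\ne0$ admits a step other than $-x_0/d$.

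For $d\ge2$, the known results concern mainly equations and single polynomials. If $C=\{0\}$ and $m=n$, the expected number of real projective solutions is $d^{n/2}$, the square root of the Bézout number [19]. Existence with high probability is treated in [25,22], and algorithms in [16]. The maximum of one polynomial on the sphere was studied by counting critical points in [3,21]. The closest work is that of Montanari and Subag [15] on Gaussian equations with a constant term. They gave bounds on the satisfiability threshold which agree to first order along a family of growing degree, and they conjectured that a sharp threshold exists. For general $C$, the Gaussian kinematic formula [1] gives the expected Euler characteristic of the solution set, but this signed quantity does not decide whether the set is empty.

Our first two theorems show that, for large $d$ and every cone, one system of degree $d$ is about as likely to be feasible as at least one of $d^{n/2}$ independent linear systems.

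**Theorem 1.1.** *For all $n,m,d\ge1$ and every closed convex cone $C\subseteq\mathbb R^m$,*

$$P_d(C,n)\le2e^{\sqrt n}\,d^{n/2}P_1(C,n).$$

**Theorem 1.2.** *For each $\varepsilon\in(0,1)$ there is $d_0$, depending only on $\varepsilon$, such that for all $d\ge d_0$, all $n,m\ge1$ and every closed convex cone $C\subseteq\mathbb R^m$ with $P_1(C,n)>0$,*

$$\frac1{P_d(C,n)}\le1+\frac\varepsilon n+\frac{8(n+1)e^{\varepsilon n}}{d^{n/2}P_1(C,n)}.$$

Thus, for $d\ge d_0(\varepsilon)$,

$$\frac{\min\{1,d^{n/2}P_1\}}{9(n+1)e^{\varepsilon n}}\le P_d\le2e^{\sqrt n}\min\{1,d^{n/2}P_1\}.$$

When $n$ and $d$ are both large, $P_d$ passes from nearly $0$ to nearly $1$ at $d=(1+o(1))P_1^{-2/n}$. No relation between $n$, $m$ and $d$ is needed, and $C$ may have empty interior.

The third theorem holds in every degree $d\ge2$, provided that $m=O(n)$. It converts a small probability of feasibility into a high probability of finding a whole ball of approximate solutions, at the price of a few more variables.

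**Theorem 1.3.** *Let $d\ge2$ and $K\ge1$. There is $M=M(d,K)$ with the following property. Suppose that $m\le Kn$, $n<N\le2n$, and that $C\subseteq\mathbb R^m$ is a closed convex cone with $P_d(C,n)>0$. Let*

$$\rho:=\exp\Big(-\frac{Mn}{N-n}\Big),$$

*and let $F:\mathbb R^{N+1}\to\mathbb R^m$ be a Kostlan map of degree $d$. Then, with probability at least*

$$1-\frac{3e^{-\rho^2n/4}}{P_d(C,n)}, \tag{1.3}$$

*there is a ball of radius $\rho$, centered on the unit sphere, all of whose points pass the α-test. In particular, (1.3) is a lower bound for $P_d(C,N)$.*

This gives a sharp threshold in the sense of Friedgut [11]. Here and below, $g$ is a standard Gaussian vector.

**Corollary 1.1.** *Fix $d\ge2$ and $\kappa>0$. Consider closed convex cones $C\subseteq\mathbb R^m$, $m\to\infty$, with $\mathbb E\operatorname{dist}(g,C)^2\ge\kappa m$ (for self-dual cones one can take $\kappa=1/2$). Let $n_c$ be the least $n\ge1$ with $P_d(C,n)\ge1/2$. Then $n_c\to\infty$ and, for some $M'=M'(d,\kappa)$,*

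$$P_d(C,n)\to\begin{cases}0&\text{if }n\le(1-M'/\log n_c)\,n_c,\\ 1&\text{if }n\ge(1+M'/\log n_c)\,n_c.\end{cases}$$

For scalar inequalities, Wendel's critical ratio $m/n=2$ extends as follows. Let $\alpha_d\ge2$ be the root of

$$\Psi(\alpha):=\alpha\log2-\alpha\log\alpha+(\alpha-1)\log(\alpha-1)=\tfrac12\log d.$$

Then $\alpha_1=2$, and $\alpha_d=\frac12\log_2d+\log_2\log_2d+\log_2(e/2)+o(1)$ as $d\to\infty$.

**Corollary 1.2.** *For each $\varepsilon\in(0,1)$ there is $d_1$ such that the following assertions hold for fixed $d\ge d_1$, as $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$.*

(i) *Let $C=\mathbb R^m_+$. Then $P_d\to1$ if $\alpha<\alpha_d-\varepsilon$, and $P_d\to0$ if $\alpha>\alpha_d$.*

(ii) *Let $C$ be the cone of positive semidefinite $\ell\times\ell$ matrices, with the Frobenius inner product and $m=\ell(\ell+1)/2$. Then $P_d\to1$ if $\alpha<(1-\varepsilon)\log_3d$, and $P_d\to0$ if $\alpha>(1+\varepsilon)\log_3d$.*

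*In both feasible ranges, with probability tending to one, the α-test is passed throughout a ball centered on the unit sphere whose radius does not depend on $n$.*

We do not determine the exact threshold at a fixed degree, and we make no claim that the ball can be found efficiently.

Section 2 collects facts about cones and Gaussian fields. Theorems 1.1 and 1.2 are proved in section 3, and Theorem 1.3 and the corollaries in section 4.

## 2. Preliminaries

Norms are Euclidean or operator norms unless indicated otherwise. We write $\sigma$ for the uniform probability on a unit sphere, $|S^j|$ for the volume of $S^j$, and $\mu$ for standard Gaussian measure. The norm of $L^q(\mu)$ is $\|\cdot\|_q$.

Let $C^\circ$ be the polar cone and $\Pi_C$ the metric projection. By Moreau's theorem, $w=\Pi_Cw+\Pi_{C^\circ}w$ is the unique decomposition of $w$ into orthogonal elements of $C$ and $C^\circ$.

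We use the following facts from [2]. The law of $\operatorname{dist}(g,C)^2$ is a mixture of the laws $\chi_k^2$, $0\le k\le m$. Its weights $u_k(C)$ are the conic intrinsic volumes of $C$, indexed by codimension. Put $p_n(C):=\sum_{k\le n}u_k(C)$. The Crofton formula and the interlacing inequalities [2, section 5] give

$$p_n(C)\le P_1(C,n)\le2p_n(C). \tag{2.1}$$

Since $\mathbb P\{\chi_k^2\le2n\}\ge1/2$ for $k\le n$, we also have

$$p_n(C)\le2\,\mathbb P\{\operatorname{dist}(g,C)^2\le2n\}. \tag{2.2}$$

Suppose that $C$ is polyhedral. For a face $\Phi$, let $\Phi^*:=C^\circ\cap\Phi^\perp$, and let $\angle$ denote the Gaussian measure of a cone within its own span. The orthogonal sums $\operatorname{ri}\Phi+\Phi^*$ partition $\mathbb R^m$, and

$$u_k(C)=\sum_{\dim\Phi=m-k}\angle\Phi\,\angle\Phi^*. \tag{2.3}$$

Every closed convex cone can be approximated by polyhedral cones, from inside and from outside, with pointwise convergence of the distance functions. The mixture weights then converge. As $P_d$ is monotone in $C$, bounds for $P_d$ in terms of $p_n$ need only be proved for polyhedral cones.

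Let $F$ be a Kostlan map and $x\in S^n$. Comparing covariances shows that

$$F(x+v)=\sum_{k=0}^d\binom dk^{1/2}H_k(v)\qquad\text{for }v\in x^\perp, \tag{2.4}$$

where the $H_k$ are independent Kostlan maps of degree $k$ on $x^\perp$. Write $J$ for the $m\times n$ matrix of $H_1$ in an orthonormal basis, and put $J_\Phi:=\Pi_{\Phi^\perp}J$, viewed as a map into $\Phi^\perp$. The *jet* $\zeta_x:=(F(x),J)$ is standard Gaussian.

The Sudakov–Fernique inequality and Gaussian concentration give, for a Kostlan map $H:\mathbb R^\nu\to\mathbb R^m$ of degree $k$ and $s\ge0$,

$$\mathbb P\Big\{\max_{\|v\|=1}\|H(v)\|>\sqrt m+\sqrt{k\nu}+s\Big\}\le e^{-s^2/2}. \tag{2.5}$$

We need the Kac–Rice formula in the following form. It is the coarea formula on the manifold of pairs $(F,x)$; see [4,6].

**Lemma 2.1.** *Let $D$ be a Riemannian manifold and let $G:D\to\mathbb R^k$ be a smooth map depending linearly on $F$, such that each $G(x)$ has a Gaussian density $\pi_x$. Almost surely, $0$ is a regular value of $G$; in particular, $G$ has no zeros if $k>\dim D$. If $k\le\dim D$, then for every measurable $h\ge0$,*

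$$\mathbb E\int_{G^{-1}(0)}h(F,x)\,dx=\int_D\pi_x(0)\,\mathbb E\big[h(F,x)\det(G'(x)G'(x)^T)^{1/2}\,\big|\,G(x)=0\big]\,dx.$$

Let $\Phi$ have codimension $k\le n$, and put $Z_\Phi:=\{x\in S^n:\Pi_{\Phi^\perp}F(x)=0\}$. The lemma gives

$$\mathbb E\int_{Z_\Phi}h\,dx=d^{k/2}|S^{n-k}|\int_{S^n}\widetilde{\mathbb E}\,h\,d\sigma(x). \tag{2.6}$$

Under $\widetilde{\mathbb E}$, the value $F(x)$ is standard Gaussian in $\operatorname{span}\Phi$, the law of $J$ is reweighted in proportion to $\det(J_\Phi J_\Phi^T)^{1/2}$, and the $H_i$ with $i\ge2$ are unchanged. These objects remain independent. The constant in (2.6) is identified by taking $d=1$ and $h=1$.

Finally, let $U_sf(\zeta):=\mathbb Ef(s\zeta+\sqrt{1-s^2}\,g)$. Nelson's theorem [17] states that

$$\|U_sf\|_q\le\|f\|_p\qquad\text{if }1\le p\le q\text{ and }(q-1)s^2\le p-1. \tag{2.7}$$

Shifting $g$ and applying Hölder's inequality gives a case of Wang's Harnack inequality [23]:

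$$U_sf(\zeta)\le\big(U_s(f^{3/2})(\zeta')\big)^{2/3}\exp\Big(\frac{\|\zeta-\zeta'\|^2}{1-s^2}\Big)\qquad\text{for }f\ge0,\ 0<s<1. \tag{2.8}$$

**Lemma 2.2.** *Let $0<b_0<1$, and let $\Lambda$ be a probability measure on a Euclidean space such that*

$$\int U_{\sqrt{b_0}}f\,d\Lambda\le\sqrt Q\,\|f\|_2\qquad\text{for all }f\ge0.$$

*Let $\mathcal K$ be the continuous density, with respect to $\mu\otimes\mu$, of a jointly Gaussian pair of standard vectors whose cross-covariance $B$ satisfies $\|B\|\le b_0$. Then*

$$\iint\mathcal K\,d\Lambda\,d\Lambda\le Q^{\min\{1,\,2\|B\|/b_0\}}.$$

*Proof.* Let $k$ be the symmetric kernel of $U_{\sqrt{b_0}}$ with respect to $\mu$, and put $\varphi:=\int k(\cdot,\zeta)\,d\Lambda(\zeta)$. Then $\|\varphi\|_1=1$ and $1\le\|\varphi\|_2^2\le Q$.

Let $X,X'$ be standard Gaussian vectors with cross-covariance $B/b_0$, and put $b:=\|B\|/b_0$. Then $\mathcal K(\zeta,\zeta')=\mathbb E\,k(X,\zeta)k(X',\zeta')$, so the double integral equals $\mathbb E\varphi(X)\varphi(X')$. We can write $(X,X')$ as $\sqrt b$ times a pair with standard marginals, plus $\sqrt{1-b}$ times independent standard noise. The Cauchy–Schwarz inequality, (2.7), and Jensen's inequality for $\varphi\,d\mu$ now give

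$$\mathbb E\varphi(X)\varphi(X')\le\|U_{\sqrt b}\varphi\|_2^2\le\|\varphi\|_{1+b}^2\le Q^{2b/(1+b)}.\qquad\square$$

## 3. Proofs of Theorems 1.1 and 1.2

Throughout this section $C$ is polyhedral, and $Z:=\{x\in S^n:F(x)\in C\}$.

**Proof of Theorem 1.1.** Let $a\in\mathbb R^{n+1}$ be standard Gaussian and independent of $F$. If $Z\ne\emptyset$, let $x$ maximize $\langle a,\cdot\rangle$ on $Z$, and let $\Phi$ be the face with $F(x)\in\operatorname{ri}\Phi$. By Lemma 2.1, almost surely $\Phi$ has codimension $k\le n$ and $J_\Phi$ is surjective. Near $x$, the manifold $Z_\Phi$ of dimension $j:=n-k$ lies in $Z$. The first and second order optimality conditions give

$$a=a_0x+F'(x)^Ty,\qquad y\in\Phi^*,\qquad S:=\big(a_0I+\langle y,F''(x)\rangle\big)\big|_{\text{tangent space of }Z_\Phi}\succeq0. \tag{3.1}$$

Let $W_\Phi$ count the points of $Z_\Phi$ satisfying $F(x)\in\operatorname{ri}\Phi$ and (3.1). Then $P_d\le\sum_\Phi\mathbb EW_\Phi$.

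For fixed $F$, the area formula on the normal bundle of $Z_\Phi$ in $\mathbb R^{n+1}$ gives

$$\mathbb E_aW_\Phi=(2\pi)^{-j/2}\int_{Z_\Phi}\mathbf 1_{\{F(x)\in\operatorname{ri}\Phi\}}\,\mathbb E\big[\det S\,\mathbf 1_{\{y\in\Phi^*,\,S\succeq0\}}\big]\,dx.$$

Inside the integral, $a$ is standard Gaussian in the normal space. Hence $a_0\sim N(0,1)$ and $\sqrt d\,y\sim N(0,(J_\Phi J_\Phi^T)^{-1})$ are independent.

Apply (2.6). Under $\widetilde{\mathbb E}$, the matrix $J_\Phi J_\Phi^T$ is Wishart with $n+1$ degrees of freedom. The law of $y$ is therefore rotation invariant in $\Phi^\perp$, and $s^2:=d\|y\|^2$ is distributed as a ratio $\chi_k^2/\chi_{j+2}^2$ of independent variables. For $j=0$ we obtain $\mathbb EW_\Phi=2d^{n/2}\angle\Phi\,\angle\Phi^*$.

Let $j\ge1$. As in the tube estimates of Heintze and Karcher [12], we use

$$\det S\,\mathbf 1_{\{S\succeq0\}}\le(\operatorname{tr}S/j)_+^j.$$

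Given the jet and $y$, formula (2.4) shows that $\operatorname{tr}S/j$ is centered Gaussian with variance

$$1+2(d-1)s^2/j\le d\max\{1,2s^2/j\}.$$

Since $|S^j|(2\pi)^{-j/2}\,\mathbb E(a_0)_+^j=1$, it follows that

$$\mathbb EW_\Phi\le d^{n/2}\angle\Phi\,\angle\Phi^*\big(1+(2/j)^{j/2}\,\mathbb Es^j\big).$$

If $k=0$, then $s=0$. Otherwise, the bounds $\Gamma(n/2)/\Gamma(k/2)\le(n/2)^{j/2}$ and $\Gamma(t+1)\ge(t/e)^t$ give

$$\Big(\frac2j\Big)^{j/2}\mathbb Es^j=\Big(\frac2j\Big)^{j/2}\frac{\Gamma(n/2)}{\Gamma(k/2)\Gamma(j/2+1)}\le\Big(\frac{\sqrt{2en}}j\Big)^j\le e^{\sqrt n}.$$

Summing over the faces and using (2.3) yields $P_d\le2e^{\sqrt n}d^{n/2}p_n$. Outer polyhedral approximation and (2.1) finish the proof. $\square$

For Theorem 1.2 we apply the second moment method to the vertices of $Z$, each weighted by a part of its exterior angle. The weights are chosen so that a cluster of nearby vertices has controlled total weight, however many vertices it contains.

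Fix $\varepsilon\in(0,1)$. Choose $L=L(\varepsilon)\ge4$ such that $2e^{-(L-2)^2n}\le\varepsilon/(16n)$ for all $n\ge1$. Assume for now that $u:=u_n(C)>0$, and put

$$\lambda:=d^{n/2}u,\qquad r:=\frac{\varepsilon^{3/2}}{16L}.$$

Call $x\in S^n$ a *vertex* if $F(x)\in\operatorname{ri}\Phi$ for a face $\Phi$ of codimension $n$. Almost surely there are finitely many vertices, and $J_\Phi$ is invertible at each of them. For unit vectors $y\in\Phi^*$, consider the conditions

$$\|J^Ty\|\ge\sqrt{\varepsilon n}, \tag{3.2}$$

$$\max_{v\in x^\perp,\,\|v\|=1}|\langle y,H_k(v)\rangle|\le L\sqrt{kn}\qquad\text{for }2\le k\le d. \tag{3.3}$$

Let $w(x)$ be the $\sigma$-measure of the set of directions $J^Ty/\|J^Ty\|$ in $x^\perp$ obtained from the vectors $y$ satisfying (3.2). Define $w^*(x)$ in the same way, using both (3.2) and (3.3). Let $W$ and $W^*$ be the sums of these weights over all vertices.

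**Lemma 3.1.** *We have $\mathbb EW=2\lambda e^{-\varepsilon n/2}$ and $\mathbb EW^*\ge(1-\frac{\varepsilon}{16n})\,\mathbb EW$.*

*Proof.* The map $y\mapsto J^Ty/\|J^Ty\|$ between the unit spheres of $\Phi^\perp$ and $x^\perp$ has Jacobian $|\det J_\Phi|\,\|J^Ty\|^{-n}$. This Jacobian integrates to one. Let $J$ be standard Gaussian and put $D_n:=\mathbb E|\det J_\Phi|$. By rotation invariance, $D_n^{-1}(\det J_\Phi)^2\|J^Ty\|^{-n}$ is then a probability density in $J$ for each unit $y\in\Phi^\perp$.

Under the Gaussian law, $|\det J_\Phi|/\|J^Ty\|$ is independent of $\|J^Ty\|$. Under the new law, $\|J^Ty\|$ therefore has density proportional to $t^{2-n}t^{n-1}e^{-t^2/2}=te^{-t^2/2}$. Consequently,

$$h_{\Phi,y}(J):=e^{\varepsilon n/2}D_n^{-1}(\det J_\Phi)^2\|J^Ty\|^{-n}\,\mathbf 1_{\{\|J^Ty\|^2\ge\varepsilon n\}} \tag{3.4}$$

is also a probability density with respect to $\mu$. By (2.6) and (2.3),

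$$\mathbb EW=2d^{n/2}e^{-\varepsilon n/2}\sum_\Phi\angle\Phi\int_{\Phi^*}\mathbb E\,h_{\Phi,y}(J)\,d\sigma(y)=2\lambda e^{-\varepsilon n/2}. \tag{3.5}$$

The $H_k$ with $k\ge2$ are independent of the jet. For fixed $y$, estimate (2.5) with $m=1$ shows that (3.3) fails with probability at most

$$\sum_{k\ge2}e^{-(L-2)^2kn/2}\le\frac{\varepsilon}{16n}.$$

Inserting the indicator of (3.3) in (3.5) proves the second assertion. $\square$

Conditions (3.2) and (3.3) amount to a bound on Smale's γ for the scalar function $\langle y,F\rangle$ on $x+x^\perp$. The next lemma adapts to a single multiplier the principle that γ controls the reach of a solution set, used in [8].

**Lemma 3.2.** *The vertices in any spherical cap of radius $r/\sqrt d$ have total weight $\sum w^*(x)\le e^{\varepsilon n/2}$.*

*Proof.* Let $x$ be a vertex, let $y$ satisfy (3.2) and (3.3), and put $\nu:=J^Ty/\|J^Ty\|$. Set $\tau_0:=\sqrt\varepsilon/(8L\sqrt d)$. We claim that, for $0<\tau\le\tau_0$, the unique nearest point of $Z$ to $x\cos\tau+\nu\sin\tau$ is $x$.

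Otherwise, some $x'=x\cos t+v\sin t\in Z$ is at least as close, where $v\in x^\perp$ is a unit vector and $0<t\le2\tau$. Comparing inner products gives

$$\langle\nu,v\rangle\ge\frac{\tan(t/2)}{\tan\tau}. \tag{3.6}$$

On the other hand, $\langle y,F(x')\rangle\le0$ because $y\in C^\circ$. Put $a:=\sqrt d\tan t\le1$. Then (2.4) and (3.3) give

$$a\|J^Ty\|\langle\nu,v\rangle\le\sum_{k\ge2}\frac{a^k}{\sqrt{k!}}L\sqrt{kn}\le3L\sqrt n\,a^2.$$

By (3.2), $\langle\nu,v\rangle\le3L\sqrt{d/\varepsilon}\,\tan t$. Since $\tan s\le1.03s$ on $[0,1/4]$, comparison with (3.6) yields $\tau\ge\sqrt\varepsilon/(7L\sqrt d)>\tau_0$. This contradiction proves the claim.

The points $x\cos\tau+\nu\sin\tau$ obtained in this way form a sector at $x$, and by the claim sectors at distinct vertices are disjoint. The sector at $x$ has volume $w^*(x)V(\tau_0)$, where $V(\tau)$ is the volume of a cap of radius $\tau$. All the sectors in question lie in a cap of radius $\tau_0+r/\sqrt d$. As $V(\tau)/\tau^n$ is nonincreasing,

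$$\sum w^*(x)\le\Big(1+\frac r{\tau_0\sqrt d}\Big)^n=\Big(1+\frac\varepsilon2\Big)^n.\qquad\square$$

To treat distant pairs, we identify the law $\Lambda$ of the jet that is implicit in (3.5). Let $A$ be the union of the sets $\operatorname{ri}\Phi+\Phi^*$ over the faces of codimension $n$, so that $\mu(A)=u$. Draw $g$ conditioned on $A$. It determines $\Phi$ and $y:=\Pi_{C^\circ}g/\|\Pi_{C^\circ}g\|$. Then draw $J$ with density $h_g:=h_{\Phi,y}$. The measure $\Lambda$ is the law of $(\Pi_Cg,J)$, and it does not depend on the basis chosen in $x^\perp$. Although $\Lambda$ is singular, it satisfies the hypothesis of Lemma 2.2.

**Lemma 3.3.** *For each $b_0\in(0,1)$ there are $\theta\in(0,1)$ and $M_0\ge1$, depending only on $b_0$ and $\varepsilon$, such that*

$$\int U_{\sqrt{b_0}}f\,d\Lambda\le\big(M_0^nu^{-\theta}\big)^{1/2}\|f\|_2\qquad\text{for all }f\ge0.$$

*Proof.* Hadamard's inequality gives $\mathbb E(\det J_\Phi)^4\le(3n^2)^n$. Also $D_n=\prod_{i\le n}\mathbb E\chi_i\ge(n/2e)^{n/2}$. Hence (3.4) yields

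$$\|h_{\Phi,y}\|_2\le(7/\sqrt\varepsilon)^n.$$

Put $U:=U_{\sqrt{b_0}}$, $H:=(U(f^{3/2}))^{2/3}$ and $q:=\frac32+\frac1{2b_0}>2$. Applying (2.7) to $f^{3/2}\in L^{4/3}$ gives $\|H\|_q\le\|f\|_2$.

Conditionally on $A$, the variable $\|\Pi_{C^\circ}g\|^2$ has law $\chi_n^2$ and is independent of $(\Phi,\Pi_Cg,y)$. Restricting it to $[0,2n]$ therefore costs at most a factor $2$. With $g$ and $J$ now independent and standard, (2.8) and Hölder's inequality give

$$\begin{aligned}\int Uf\,d\Lambda&\le\frac2u\,\mathbb E\big[\mathbf 1_A(g)\mathbf 1_{\{\|\Pi_{C^\circ}g\|^2\le2n\}}\,h_g(J)\,Uf(\Pi_Cg,J)\big]\\&\le\frac2u\,e^{2n/(1-b_0)}\,\mathbb E\big[\mathbf 1_A(g)h_g(J)H(g,J)\big]\\&\le2e^{2n/(1-b_0)}(7/\sqrt\varepsilon)^n\,u^{-1/q}\|f\|_2.\end{aligned}$$

In the last step we used that the exponent conjugate to $q$ is less than $2$. Take $\theta:=2/q$. $\square$

Call a pair $(x,x')$ *distant* if $t:=\arccos|\langle x,x'\rangle|>r/\sqrt d$.

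**Lemma 3.4.** *There is $d_0(\varepsilon)$ such that, for $d\ge d_0$,*

$$\mathbb E\sum_{\text{distant pairs}}w(x)w(x')\le\Big(1+\frac\varepsilon{4n}\Big)\max\{1,\lambda^{-1}\}\,(\mathbb EW)^2.$$

*Proof.* We first bound the cross-covariance $B$ of $\zeta_x$ and $\zeta_{x'}$. Since $F(-x)=\pm F(x)$, its norm depends only on $t$. Put $c:=\cos t$ and $s:=\sin t$; we may disregard the null set where $c=0$. Differentiate $\langle x,x'\rangle^d$, using the tangent vectors at $x$ and $x'$ that point toward each other. This shows that $B$ is a direct sum of scalar blocks $c^{d-1}$ and of blocks

$$c^{d-1}\begin{pmatrix}c&\sqrt d\,s\\ \sqrt d\,s&(d-1)s^2/c-c\end{pmatrix}.$$

The displayed matrix has determinant $-1$ and trace $2\beta$, where $\beta:=(d-1)s^2/(2c)$. Thus

$$\|B\|=c^{d-1}\big(\beta+\sqrt{1+\beta^2}\big)\le(1+ds^2)c^{d-2}. \tag{3.7}$$

Write $a:=t\sqrt d$. For $d\ge6$, the right side of (3.7) is at most $(1+a^2)e^{-a^2/3}$, which is less than $1/2$ when $a\ge4$. On $r\le a\le4$, the norm $\|B\|$ converges uniformly, as $d\to\infty$, to $\exp(\operatorname{arsinh}(a^2/2)-a^2/2)<1$. Hence there is $b_0=b_0(\varepsilon)\in[1/2,1)$ such that, for large $d$, every distant pair has $\|B\|\le b_0$.

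In particular, the two jets have a continuous density $\mathcal K_{x,x'}$ with respect to $\mu\otimes\mu$. Apply Lemma 2.1 on the set of distant pairs to the map $(\Pi_{\Phi^\perp}F(x),\Pi_{\Phi'^\perp}F(x'))$, and sum over $\Phi$ and $\Phi'$. The Jacobian and the weight both factor into functions of the separate jets, and each factor is the one in (3.5). Therefore

$$\mathbb E\sum_{\text{distant}}w(x)w(x')=(\mathbb EW)^2\iint_{\text{distant}}\Big(\iint\mathcal K_{x,x'}\,d\Lambda\,d\Lambda\Big)d\sigma(x)\,d\sigma(x'). \tag{3.8}$$

Take $\theta$ and $M_0$ from Lemma 3.3, and fix $\theta<\theta_1<\theta_2<1$. For large $d$,

$$M_0^nu^{-\theta}=(M_0d^{\theta/2})^n\lambda^{-\theta}\le d^{\theta_1n/2}\max\{1,\lambda^{-1}\}.$$

By Lemma 2.2 and (3.7), the inner integral in (3.8) is at most $\max\{1,\lambda^{-1}\}\,I(t)$, where

$$I(t):=\exp\Big(\tfrac12\theta_1n\log d\cdot\min\{1,8dc^{d-2}\}\Big).$$

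It remains to integrate $I$ over two ranges.

The set $\{s^2\le d^{-\theta_2}\}$ has measure at most $d^{-\theta_2n/2}$, since $s^2$ has the Beta$(n/2,1/2)$ law. It contributes at most $d^{-(\theta_2-\theta_1)n/2}$.

On the complement, $c^{d-6}\le\exp(-\frac12(d-6)d^{-\theta_2})$. For large $d$ this gives $4d(\log d)c^{d-6}\le1/d$, so $I(t)\le\exp(nc^4/d)$. The moments of $nc^2$ are bounded by those of $g_1^2$, where $g_1\sim N(0,1)$. Using $e^v-1\le ve^v$, we obtain for $d\ge12$

$$\iint e^{nc^4/d}\,d\sigma\,d\sigma\le1+\frac1{nd}\,\mathbb E\,g_1^4e^{g_1^2/d}\le1+\frac5{nd}.$$

Once $d$ exceeds a bound depending only on $\varepsilon$, the two contributions sum to at most $1+\varepsilon/(4n)$ for every $n\ge1$. $\square$

**Proof of Theorem 1.2.** If $(x,x')$ is not distant, then $x'$ lies in one of two caps of radius $r/\sqrt d$, centered at $x$ and $-x$. Since $w^*\le w$, Lemmas 3.2 and 3.4 give

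$$\mathbb E(W^*)^2\le2e^{\varepsilon n/2}\,\mathbb EW+\Big(1+\frac\varepsilon{4n}\Big)\Big(1+\frac1\lambda\Big)(\mathbb EW)^2.$$

The event $W^*>0$ implies $Z\ne\emptyset$. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$\frac1{P_d}\le\frac{\mathbb E(W^*)^2}{(\mathbb EW^*)^2}\le1+\frac\varepsilon n+\frac{4e^{\varepsilon n}}{d^{n/2}u_n(C)}. \tag{3.9}$$

Now let $C$ be any polyhedral cone with $p_n(C)>0$. Choose $k\le n$ with $u_k(C)\ge p_n(C)/(n+1)$, and append $n-k$ independent Kostlan equations. The resulting cone $C':=C\times\{0\}^{n-k}$ satisfies $u_n(C')=u_k(C)$ and $P_d(C',n)\le P_d(C,n)$. Hence (3.9) holds for $C$ with $p_n(C)/(n+1)$ in place of $u_n(C)$. Inner polyhedral approximation and (2.1) complete the proof. $\square$

## 4. Approximate solutions and the sharp threshold

The proof of Theorem 1.3 has three steps. First, every solution lying in a fixed subspace of codimension $N-n$ is well conditioned in the full space. Second, the α-test near such a solution survives perturbations of $F$ of size $\rho\sqrt n$. Third, by Gaussian concentration, these perturbations cover almost all systems.

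In this section $C$ is any closed convex cone, $m\le Kn$ and $n<N\le2n$.

**Lemma 4.1.** *Let $R\ge1$ and $0<t\le1$. Let $\mathcal T(t)$ be the set of $(v,J)\in\mathbb R^m\times\mathbb R^{m\times N}$ with $\|v\|,\|J\|\le R\sqrt n$ for which there exist $z\in C$ and a unit vector $y\in C^\circ$ such that*

$$\langle y,z\rangle=0,\qquad\|v-z\|\le t\sqrt n,\qquad\|J^Ty\|\le t\sqrt n.$$

*Then $\mu(\mathcal T(t))\le M_1^nt^N$, where $M_1$ depends only on $R$ and $K$.*

*Proof.* Fix $J$ with $\|J\|\le R\sqrt n$. Consider the points $z\in C$ with $\|z\|\le(R+1)\sqrt n$ that admit a unit vector $y\in C^\circ\cap z^\perp$ with $\|J^Ty\|\le t\sqrt n$. Choose a maximal $t\sqrt n$-separated family $\{z_i\}$ of such points, with corresponding vectors $y_i$. The balls of radius $2t\sqrt n$ about the $z_i$ cover the section of $\mathcal T(t)$ at $J$.

Put $w_i:=z_i+\sqrt n\,y_i$. Since $\Pi_Cw_i=z_i$ and $\Pi_C$ is nonexpansive, the open balls of radius $t\sqrt n/2$ about the $w_i$ are disjoint. A point $w$ of the $i$th ball satisfies

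$$\|w\|\le(R+3)\sqrt n,\qquad\|\Pi_{C^\circ}w-\sqrt n\,y_i\|\le t\sqrt n/2.$$

It therefore belongs to

$$E_J:=\{w\notin C:\ \|J^T\Pi_{C^\circ}w\|\le(R+2)t\sqrt n\,\|\Pi_{C^\circ}w\|\}.$$

Comparing the radii of the balls and the Gaussian densities on them, we see that the section has measure at most $4^me^{(R+3)^2n/2}\mu(E_J)$.

Now integrate over $J$. For fixed $w\notin C$, the vector $J^T\Pi_{C^\circ}w/\|\Pi_{C^\circ}w\|$ is standard Gaussian in $\mathbb R^N$. Fubini's theorem and the bound $\mathbb P\{\chi_N\le s\sqrt N\}\le(\sqrt e\,s)^N$ give

$$\mu(\mathcal T(t))\le4^me^{(R+3)^2n/2}\big(\sqrt e\,(R+2)t\big)^N.\qquad\square$$

Let $\|\cdot\|_W$ be the Weyl norm, that is, the Euclidean norm for which the Kostlan map $F:\mathbb R^{N+1}\to\mathbb R^m$ is standard Gaussian. It dominates the maximum norm on $S^N$. By polarization and (2.5), there is $R=R(d,K)\ge1$ with the following two properties. Every homogeneous map $G$ of degree $d$ satisfies

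$$\|G^{(k)}(x)\|\le R\|G\|_W\qquad\text{for }\|x\|\le2,\ k\ge0, \tag{4.1}$$

and, with probability at least $1-e^{-n}$,

$$\|F^{(k)}(x)\|\le R\sqrt n\qquad\text{for }\|x\|\le2,\ k\ge0. \tag{4.2}$$

We regard $S^n$ as a fixed great subsphere of $S^N$.

**Proposition 4.1.** *There is $M_2=M_2(d,K)\ge6R$ with the following property. Let $t:=(eM_2)^{-n/(N-n)}$. With probability at least $1-2e^{-n}$, condition (4.2) holds and every $x\in S^n$ with $F(x)\in C$ satisfies*

$$\|F'(x)^Ty\|\ge t^2\sqrt n\,\|y\|\qquad\text{for each }y\in C^\circ, \tag{4.3}$$

*where $F'(x)$ is the derivative on $\mathbb R^{N+1}$.*

*Proof.* Let $0<t\le1/(6R)$. Suppose that (4.2) holds and that (4.3) fails at a solution $x\in S^n$ for a unit vector $y_0\in C^\circ$. We pass to an exactly orthogonal pair, in the manner of Brøndsted and Rockafellar [7]. Put $z_0:=F(x)$, and take the Moreau decomposition

$$z_0+\sqrt n\,y_0=z+\sqrt n\,y,\qquad z\in C,\quad y\in C^\circ,\quad\langle z,y\rangle=0.$$

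Euler's identity gives $|\langle z_0,y_0\rangle|\le t^2\sqrt n$. Hence

$$\|z-z_0\|^2=\sqrt n\,\langle z-z_0,y_0-y\rangle\le-\sqrt n\,\langle z_0,y_0\rangle\le t^2n.$$

Consequently $\|y-y_0\|\le t$ and $\|y\|\ge1/2$.

Fix a $t$-net of $S^n$ with at most $2(n+1)(3/t)^n$ points, and let $x_1$ be a net point within $t$ of $x$. By (4.2),

$$\|F(x_1)-z\|\le2Rt\sqrt n,\qquad\|F'(x_1)^Ty\|\le3Rt\sqrt n\le6Rt\sqrt n\,\|y\|.$$

Thus the jet of $F$ at $x_1$, taken on $S^N$, belongs to $\mathcal T(6Rt)$. By Lemma 4.1, this happens at some net point with probability at most

$$2(n+1)(3/t)^nM_1^n(6Rt)^N\le M_2^nt^{N-n}$$

for a suitable $M_2\ge6R$. The stated value of $t$ is at most $1/(6R)$ and makes the right side equal to $e^{-n}$. $\square$

**Proof of Theorem 1.3.** Take $t$ from Proposition 4.1. Since $n/(N-n)\ge1$, we can choose $M=M(d,K)$ so that $\rho\le t^4/(128R^2)$.

Let $\mathcal A$ be the closed set of maps that satisfy (4.2) and have a solution $x\in S^n$ satisfying (4.3). The restriction of a Kostlan map to $\mathbb R^{n+1}$ is again a Kostlan map, so

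$$\mathbb P(\mathcal A)\ge P_d(C,n)-2e^{-n}. \tag{4.4}$$

Let $F\in\mathcal A$ with such a solution $x$. We show that $x_0$ passes the α-test for $\widetilde F$ whenever

$$\|\widetilde F-F\|_W\le\rho\sqrt n\qquad\text{and}\qquad\|x_0-x\|\le\rho.$$

By (4.1) and (4.2),

$$\|\widetilde F(x_0)-F(x)\|\le2R\rho\sqrt n,\qquad\|\widetilde F'(x_0)-F'(x)\|\le2R\rho\sqrt n,\qquad\|\widetilde F^{(k)}(x_0)\|\le2R\sqrt n.$$

Together with (4.3), this gives $\|\widetilde F'(x_0)^Ty\|\ge\frac12t^2\sqrt n\,\|y\|$ for $y\in C^\circ$. By separation, the closed convex set $\{\widetilde F'(x_0)h:\|h\|\le1\}-C$ contains the ball of radius $\frac12t^2\sqrt n$ about the origin. The convex process $T_{x_0}$ associated with $\widetilde F$ is therefore surjective, and

$$\|T_{x_0}^{-1}v\|\le\frac{2\|v\|}{t^2\sqrt n}\qquad\text{for each }v\in\mathbb R^m.$$

Since $F(x)\in C$, we have $T_{x_0}^{-1}(F(x)-\widetilde F(x_0))\subseteq T_{x_0}^{-1}(-\widetilde F(x_0))$. It follows that

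$$\xi\le\frac{4R\rho}{t^2}\le\frac1{32},\qquad\gamma\le\frac{4R}{t^2},\qquad\xi\gamma\le\frac18<\frac{13-3\sqrt{17}}4.$$

As $\|x_0\|\ge1-\rho$, all the conditions in (1.2) hold.

Let $q$ be the probability that a Kostlan map lies at Weyl distance greater than $\rho\sqrt n$ from $\mathcal A$. The Gaussian concentration inequality $\mathbb E\exp(\operatorname{dist}(\cdot,\mathcal A)^2/4)\le1/\mathbb P(\mathcal A)$ of [14] gives $q\,\mathbb P(\mathcal A)\le e^{-\rho^2n/4}$. By (4.4),

$$q\,P_d(C,n)\le e^{-\rho^2n/4}+2e^{-n}\le3e^{-\rho^2n/4}.$$

This proves (1.3). The last assertion follows from the theorems of Li and Ng quoted after (1.2). $\square$

**Proof of Corollary 1.1.** The probability $P_d(C,n)$ is nondecreasing in $n$. It is positive for $n=m$, because the expected number of zeros of $F$ on $S^m$ is positive. Restrictions of a Kostlan map to mutually orthogonal subspaces are independent, so $n_c$ is finite.

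The function $\operatorname{dist}(\cdot,C)$ is $1$-Lipschitz, and its Gaussian mean is at least $\sqrt{\kappa m-1}$. By (2.2) and concentration, $p_n(C)\le2e^{-\kappa m/8}$ when $m$ is large and $n\le\kappa'm$, for a small $\kappa'>0$. After decreasing $\kappa'$ in terms of $d$, Theorem 1.1 and (2.1) give $n_c\ge\kappa'm$.

Let $M:=M(d,2/\kappa')$ and $\varepsilon:=4M/\log n_c$. We apply Theorem 1.3 twice with $N=n+\lceil\varepsilon n\rceil$, so that $\rho^2\ge n_c^{-1/2}$. For $n=n_c$ it gives

$$P_d(C,N)\ge1-6e^{-\sqrt{n_c}/4}.$$

For $n=\lfloor(1-2\varepsilon)n_c\rfloor$ and large $m$, we have $n\ge n_c/2$ and $N<n_c$. Then $P_d(C,N)<1/2$, and (1.3) forces

$$P_d(C,n)\le6e^{-\sqrt{n_c}/8}.$$

Monotonicity gives the corollary with $M':=8M$. $\square$

**Proof of Corollary 1.2.** (i) For the orthant, $u_k=2^{-m}\binom mk$. Hence $n^{-1}\log p_n\to-\Psi(\max\{\alpha,2\})$. Moreover, $\Psi'(\alpha)=\log(2-2/\alpha)$ is positive for $\alpha>2$ and exceeds $0.4$ for $\alpha\ge4$. If $\alpha>\alpha_d$, Theorem 1.1 gives $P_d\to0$. If $\alpha_d\ge5$ and $\alpha<\alpha_d-\varepsilon$, then $d^{n/2}p_n\ge e^{0.4\varepsilon n}$ for large $n$. Theorem 1.2, with $\varepsilon/3$ in place of $\varepsilon$, then gives $P_d\to1$.

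(ii) Here $g$ is a matrix from the Gaussian orthogonal ensemble. The empirical spectral measure of $g/\sqrt\ell$ satisfies a large deviation principle with speed $\ell^2$ and a good rate function [5]. The minimum of this function over measures on $[0,\infty)$ is $\frac14\log3$, and $\mathbb P\{g\in C\}=3^{-(1+o(1))\ell^2/4}$ [9]. Since $p_n\ge u_0=\mathbb P\{g\in C\}$,

$$\liminf n^{-1}\log p_n\ge-\tfrac\alpha2\log3.$$

For the reverse bound, note that the sets $\{\nu:\int\min(s,0)^2\,d\nu(s)\le\eta\}$ are weakly closed. As $\eta\downarrow0$, they decrease to the set of measures on $[0,\infty)$, so the infima of the rate function over them tend to $\frac14\log3$. Taking $\eta=2/\alpha$ and using (2.2), we obtain

$$\limsup n^{-1}\log p_n\le-(1-\omega(\alpha))\tfrac\alpha2\log3,$$

where $\omega(\alpha)\to0$ as $\alpha\to\infty$. Theorems 1.1 and 1.2 now give (ii) for large $d$.

For the final assertion, choose $\alpha'\in(\alpha,2\alpha)$ in the same feasible range, and put $n':=\lceil n\alpha/\alpha'\rceil$. Then $P_d(C,n')\to1$ and $n'/(n-n')$ stays bounded. Apply Theorem 1.3 with $(n',n)$ in place of $(n,N)$. $\square$

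## References

[1] R.J. Adler, J.E. Taylor, Random Fields and Geometry, Springer, New York, 2007.

[2] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014) 224–294.

[3] A. Auffinger, G. Ben Arous, J. Černý, Random matrices and complexity of spin glasses, Comm. Pure Appl. Math. 66 (2013) 165–201.

[4] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, Hoboken, 2009.

[5] G. Ben Arous, A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, Probab. Theory Related Fields 108 (1997) 517–542.

[6] L. Blum, F. Cucker, M. Shub, S. Smale, Complexity and Real Computation, Springer, New York, 1998.

[7] A. Brøndsted, R.T. Rockafellar, On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[8] P. Bürgisser, F. Cucker, P. Lairez, Computing the homology of basic semialgebraic sets in weak exponential time, J. ACM 66 (2019), Article 5.

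[9] D.S. Dean, S.N. Majumdar, Extreme value statistics of eigenvalues of Gaussian random matrices, Phys. Rev. E 77 (2008) 041108.

[10] J.P. Dedieu, Approximate solutions of analytic inequality systems, SIAM J. Optim. 11 (2000) 411–425.

[11] E. Friedgut, Sharp thresholds of graph properties, and the k-SAT problem, J. Amer. Math. Soc. 12 (1999) 1017–1054.

[12] E. Heintze, H. Karcher, A general comparison theorem with applications to volume estimates for submanifolds, Ann. Sci. École Norm. Sup. 11 (1978) 451–470.

[13] C. Li, K.F. Ng, Extended Newton methods for conic inequalities: Approximate solutions and the extended Smale α-theory, J. Math. Anal. Appl. 440 (2016) 636–660.

[14] B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991) 188–197.

[15] A. Montanari, E. Subag, Solving systems of random equations via first and second-order optimization algorithms, arXiv:2306.13326.

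[16] A. Montanari, E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735.

[17] E. Nelson, The free Markoff field, J. Funct. Anal. 12 (1973) 211–227.

[18] S.M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, Numer. Math. 19 (1972) 341–347.

[19] M. Shub, S. Smale, Complexity of Bézout's theorem II: volumes and probabilities, in: Computational Algebraic Geometry, Birkhäuser, Boston, 1993, pp. 267–285.

[20] S. Smale, Newton's method estimates from data at one point, in: The Merging of Disciplines, Springer, New York, 1986, pp. 185–196.

[21] E. Subag, The complexity of spherical p-spin models: a second moment approach, Ann. Probab. 45 (2017) 3385–3450.

[22] E. Subag, Concentration for the zero set of large random polynomial systems, preprint, 2023.

[23] F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, Probab. Theory Related Fields 109 (1997) 417–424.

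[24] J.G. Wendel, A problem in geometric probability, Math. Scand. 11 (1962) 109–111.

[25] M. Wschebor, On the Kostlan–Shub–Smale model for random polynomial systems. Variance of the number of roots, J. Complexity 21 (2005) 773–789.
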